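# Batch Size and Learning Rate Cannot Remove a d²/N Floor from the PAC-Bayes Complexity of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes bounds built on the stationary distribution of stochastic gradient descent (SGD) favor a small ratio of batch size to learning rate. We ask how much this ratio can achieve when the gradient noise comes from a fixed training set and the prior is optimal. In the Ornstein–Uhlenbeck model with $d$ parameters and $N$ examples, the expected complexity splits into two terms, up to $O(d/N)$. The first vanishes with the ratio. The second depends on neither hyper-parameter. For regular Hessian spectra, we prove that this floor has order $d^2/N$, and that one concave program gives its leading constant at every relative growth rate of $d$ and $N$. For geometric spectra we solve the program in closed form. The corresponding lower bound holds for discrete SGD with no Gaussian approximation. A key tool is an exact moment formula that extends Cauchy's determinant to random noise of arbitrary rank.

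## 1 Introduction

Near a quadratic minimum, SGD with constant hyper-parameters is commonly modeled by an Ornstein–Uhlenbeck process [2, 3]. He, Liu and Tao [1] insert the stationary law of this process into a PAC-Bayes bound. For large networks, the resulting complexity term increases with the ratio of batch size to learning rate, so they recommend keeping the ratio small.

Their calculation drives the process with the population gradient covariance $C$. SGD on a fixed training set is instead driven by the empirical covariance $\hat C$, which is singular when $d\ge N$. Substituting $\hat C$ into the term $\log\det(CA^{-1})$ of [1, Theorem 2], where $A$ is the Hessian, makes the bound infinite. That substitution is invalid, however, because $\hat C$ does not commute with $A$. The drift spreads the noise into the missing directions, and the complexity can remain finite. This leads to our question:

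> When the gradient noise comes from the training set, how far can batch size and learning rate lower the PAC-Bayes complexity, even with the best prior?

For regular spectra, the answer is as follows:

> They can lower it only to a floor of order $d^2/N$, whose leading constant is determined by the Hessian spectrum and by $d/N$.

A small ratio widens the stationary distribution and so hides its center. It leaves the correlations of the distribution unchanged, and these also carry information about the training set.

We first separate the two contributions. We then compute the second, which is the log-determinant of the solution to a Lyapunov equation with a random right-hand side, possibly of low rank. To our knowledge, neither the floor nor its value has been identified before. The results are theoretical, and we report no experiments.

Section 2 sets up the model, and Section 3 states the results. Section 4 compares them with earlier work, and Section 5 concludes. Appendix A lists the standard facts we use. Appendix B contains the proofs.

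## 2 Preliminaries

**Quadratic model.** The training set $T=(\xi_1,\dots,\xi_N)$ consists of independent $\mathcal N(0,C)$ vectors in $\mathbb R^d$, with losses
$$l_n(\theta)=\tfrac12\theta^\top A\theta-\xi_n^\top\theta .$$
The expected risk is $\frac12\theta^\top A\theta$, and individual gradients have law $\mathcal N(A\theta,C)$. These are assumptions (11) and (14) of [1]. Throughout, $r=N-1\ge2$ and $d\ge2$.

**Assumption 1.** *The matrices $A$ and $C$ are positive definite and commute, and $A$ has distinct eigenvalues.*

Commutation is also what the proof of [1, Theorem 2] uses. We take $A=\operatorname{diag}(a_i)$ with $a_1<\dots<a_d$, and $C=\operatorname{diag}(c_i)$.

**Stochastic gradient descent.** Let $\eta\le1/a_d$ be the learning rate, $|S|$ the batch size, and $k=|S|/\eta$ their ratio. Each batch $S_t$ consists of independent uniform indices, and
$$\theta(t+1)=(I-\eta A)\theta(t)+\frac1k\sum_{n\in S_t}\xi_n .$$
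Write $\bar\xi$ for the sample mean and $\hat C=\frac1N\sum_n(\xi_n-\bar\xi)(\xi_n-\bar\xi)^\top$. Given $T$, the stationary law $Q_T$ has mean $A^{-1}\bar\xi$. Its covariance solves
$$A\Sigma+\Sigma A-\gamma A\Sigma A=\hat C/k \tag{1}$$
with $\gamma=\eta$ (see [4]). The Ornstein–Uhlenbeck model has $\gamma=0$. For either value of $\gamma$, put $G_T=\mathcal N(A^{-1}\bar\xi,\Sigma)$.

**Complexity under the best prior.** A PAC-Bayes bound charges the KL divergence from the posterior to a prior [5]. The least possible expected charge is
$$\mathcal I(Q)=\inf_P\ \mathbb E_T\,\mathrm{KL}(Q_T\|P),$$
and $\mathcal I(G)$ is defined in the same way. The prior may depend on $A$, $C$, $N$, $\eta$ and $|S|$, but not on $T$.

## 3 Theoretical Evidence

### 3.1 A Complexity Formula for SGD

Define
$$x_i=\frac{a_i}{1-\gamma a_i/2},\qquad K_{ij}=\frac{2\sqrt{x_ix_j}}{x_i+x_j}.$$
Let $b_1,\dots,b_d$ be independent uniform unit vectors in $\mathbb R^r$, and set
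$$\Gamma_{ij}=K_{ij}\langle b_i,b_j\rangle,\qquad \Delta=-\mathbb E\log\det\Gamma,\qquad \Lambda(k)=\frac12\sum_{i=1}^d\log\Big(1+\frac{2k}{rx_i}\Big).$$

**Theorem 1.** *Under Assumption 1, for $\gamma\in\{0,\eta\}$,*
$$\Lambda(k)+\frac\Delta2\ \le\ \mathcal I(G)\ \le\ \Lambda(k)+\frac\Delta2+\frac dr .$$
*For discrete SGD, with $\gamma=\eta$,*
$$\mathcal I(Q)\ \ge\ \Lambda(k)+\frac\Delta2-\frac dN .$$

We call $\Delta/2$ the floor. It never depends on the batch size or on $C$. When $\gamma=0$, it does not depend on the learning rate either.

To evaluate it, write $D_w=\operatorname{diag}(w)$ for $w\in(0,\infty)^d$, and define
$$\varphi(w)=d+\sum_i\log w_i-r\log\det\Big(I+\frac1rKD_w\Big),\qquad \Psi=\max_w\varphi(w). \tag{2}$$
The objective is concave in $(\log w_i)$. We also use two sums over pairs of eigenvalues:
$$F=\sum_{i<j}K_{ij}^2,\qquad \mathcal E=-\sum_{i<j}\log(1-K_{ij}^2).$$

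**Assumption 2.** *There are constants $h_0>0$ and $\kappa$ such that $\log(a_{i+1}/a_i)\ge h_0/d$ and $a_d/a_1\le\kappa$.*

For example, the eigenvalues may be equally spaced quantiles of any bounded density on a compact subinterval of $(0,\infty)$.

**Theorem 2.** *Under Assumptions 1 and 2, let $d,N\to\infty$ at any relative rate. Then, uniformly in the hyper-parameters,*
$$\Delta=(1+o(1))\,\Psi=\Theta(d^2/N).$$
*For all $d$ and $N$, we have $\Psi\ge F/r$ and $\Delta\le\mathcal E/r$. The first bound is asymptotically exact when $d/N\to0$, and the second when $d/N\to\infty$.*

The proof, in Appendix B.2, has two stages. The first establishes the identity
$$\mathbb E\,(\det\Gamma)^{-r/2}=\prod_{i<j}\frac{x_i+x_j}{|x_i-x_j|}, \tag{3}$$
whose right side does not depend on $r$. For $r=1$ it reduces to Cauchy's determinant formula. The same argument controls the small eigenvalues of $\Gamma$. The second stage replaces the random vectors, one at a time, by deterministic weights, which leads to (2).

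### 3.2 A Special Case of the Complexity Formula

For a geometric spectrum, the whole transition between the two bounds of Theorem 2 is explicit.

**Theorem 3.** *Fix $\nu>0$. Let $\gamma=0$ and $a_{i+1}/a_i=e^{1/(\nu r)}$. Then*
$$\lim_{N\to\infty}\ \limsup_{d\to\infty}\ \Big|\frac\Delta d-f(\nu)\Big|=0,$$
*where*
$$f(\nu)=1+\log\frac{\pi\sinh s}{2s}-\Big(s^2+\frac{\pi^2}4\Big)\frac{\tanh s}{2s},\qquad s\coth s=\pi^2\nu .$$
*Here $s\ge0$ if $\pi^2\nu\ge1$, and $s\in\mathrm i\,(0,\pi/2)$ otherwise. The value at $s=0$ is taken by continuity.*

The proof is in Appendix B.3. Expanding the formula gives $f(\nu)\sim2\nu$ as $\nu\to0$ and $f(\nu)\sim\pi^2\nu/2$ as $\nu\to\infty$. Neither limit is accurate in between: $f(1)\approx3.28$.

Three quantities therefore govern the complexity.

**Hessian spectrum.** The floor depends only on the quotients $x_i/x_j$. In the Ornstein–Uhlenbeck model, flattening the minimum by a common factor leaves it unchanged.

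**Sample size.** The parameter $\nu$ counts eigenvalues per unit of log-curvature and per training example. The floor costs $f(\nu)/2$ nats per parameter, which is unbounded in $\nu$.

**Hyper-parameters.** The term $\Lambda(k)$ increases with $k$, in the direction predicted by [1]. The next result says when it stops mattering.

**Corollary 1.** *In the setting of Theorem 2,*
$$\mathcal I(G)=\Lambda(k)+\big(\tfrac12+o(1)\big)\Psi,\qquad \mathcal I(Q)\ge\Lambda(k)+\big(\tfrac12-o(1)\big)\Psi,$$
*where the second statement uses $\gamma=\eta$. Moreover, $\mathcal I(G)\sim\Psi/2$ if and only if*
$$\log\Big(1+\frac{k}{Na_1}\Big)=o\Big(\frac dN\Big). \tag{4}$$

If $d=O(N)$, condition (4) reads $|S|/\eta=o(\operatorname{tr}A)$. If $d/N\to\infty$, the normalized ratio $k/(Na_1)$ must be exponentially large in $d/N$ to affect the leading order. In the overparameterized regime, the ratio thus has no first-order effect over a very wide range. The proof is in Appendix B.4.

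## 4 Related Work

The closest work is [1], which builds on [2]. Related bounds through the stationary covariance appear in [6, 7]. The 2026 analysis [7] assumes a positive definite noise covariance. These works give upper bounds on generalization error, whereas Corollary 1 determines the optimal complexity and allows singular noise. Livni and Moran [8] prove a limitation of PAC-Bayes bounds for learning thresholds, without reference to SGD hyper-parameters. Camuto et al. [9] show that the stationary law of discrete SGD can be fractal. Its complexity may then be infinite, and we claim only a lower bound for it.

For Lyapunov equations with a low-rank right-hand side, Penzl [10], Antoulas, Sorensen and Zhou [11], and Beckermann and Townsend [12] prove rapid eigenvalue decay. The analysis in [11] uses the Cauchy structure. Olshevsky [13] relates small Gramian eigenvalues to logarithmic capacity, and Yan et al. [14] study the dependence on the number of inputs. Decay estimates bound the determinant from one side and do not determine its value when rank and dimension are comparable. Theorems 2 and 3 give that value for Gaussian right-hand sides.

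Several tools are borrowed. The factorization behind (3) is the generalized Schur algorithm [15]. Deterministic equivalents for *regularized* random Gram matrices are well established [16, 17], and (2) is a formula of that type. Here we remove the regularization and allow $d/N$ to be unbounded. The recursive choice of weights follows the idea of adaptive interpolation [18]. The optimization in (2) has the form of Gurvits's polynomial capacity [19].

## 5 Conclusion

The ratio of batch size to learning rate controls the information in the center of the stationary distribution. The correlations contribute a further $\Theta(d^2/N)$ nats, and we have computed this amount to leading order. The result concerns the quadratic model and priors independent of the training set. It limits what the complexity term can certify and is not a lower bound on test error. Data-dependent priors and deliberately smoothed posteriors remain possible ways around the floor.

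## References

[1] F. He, T. Liu, D. Tao. Control batch size and learning rate to generalize well: Theoretical and empirical evidence. NeurIPS, 2019.

[2] S. Mandt, M. Hoffman, D. Blei. Stochastic gradient descent as approximate Bayesian inference. JMLR, 2017.

[3] S. Jastrzębski et al. Three factors influencing minima in SGD. arXiv:1711.04623.

[4] K. Liu, L. Ziyin, M. Ueda. Noise and fluctuation of finite learning rate stochastic gradient descent. arXiv:2012.03636.

[5] D. McAllester. PAC-Bayesian model averaging. COLT, 1999.

[6] Z. Wang, Y. Mao. Two facets of SDE under an information-theoretic lens. UAI, 2024.

[7] K. Tang, Y. Chen, F. He. Generalisation of RLHF under reward shift and clipped KL regularisation. arXiv:2602.21765.

[8] R. Livni, S. Moran. A limitation of the PAC-Bayes framework. NeurIPS, 2020.

[9] A. Camuto et al. Fractal structure and generalization properties of stochastic optimization algorithms. arXiv:2106.04881.

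[10] T. Penzl. Eigenvalue decay bounds for solutions of Lyapunov equations: The symmetric case. Systems Control Lett., 2000.

[11] A. Antoulas, D. Sorensen, Y. Zhou. On the decay rate of Hankel singular values and related issues. Systems Control Lett., 2002.

[12] B. Beckermann, A. Townsend. On the singular values of matrices with displacement structure. SIAM J. Matrix Anal. Appl., 2017.

[13] A. Olshevsky. Eigenvalue clustering, control energy, and logarithmic capacity. arXiv:1511.00205.

[14] G. Yan et al. Spectrum of controlling and observing complex networks. Nature Physics, 2015.

[15] T. Kailath, A. Sayed. Displacement structure: Theory and applications. SIAM Review, 1995.

[16] W. Hachem, P. Loubaton, J. Najim. Deterministic equivalents for certain functionals of large random matrices. Ann. Appl. Probab., 2007.

[17] S. Wagner, R. Couillet, M. Debbah, D. Slock. Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback. IEEE Trans. Inf. Theory, 2012.

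[18] J. Barbier, N. Macris. The adaptive interpolation method. Probab. Theory Related Fields, 2019.

[19] L. Gurvits. Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials. Electron. J. Combin., 2008.

## A Background

**Information.** The infimum over priors equals the mutual information between $\theta$ and $T$. Differential entropy, written $\operatorname{Ent}$, does not increase under conditioning. It is at most $\frac12\log\det(2\pi e\Sigma)$ for a law with covariance $\Sigma$. The number $\varepsilon_r=-\mathbb E\log(\chi_r^2/r)$ lies in $(0,2/r)$, by the standard digamma bound.

**Cauchy's formula.** For $J\subseteq\{1,\dots,d\}$, the principal minor of $K$ is $\det K[J]=\prod_{i<j\in J}(1-K_{ij}^2)$. Hence $K$ is positive definite. We also use the expansion
$$\det(I+pKD_w)=\sum_J\det K[J]\prod_{i\in J}pw_i . \tag{5}$$

**Efron–Stein inequality.** If $y$ is a function of independent variables and $y^{(i)}$ does not depend on the $i$-th, then $\operatorname{Var}y\le\sum_i\mathbb E(y-y^{(i)})^2$.

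**Szegő's theorem.** Let $K$ be the $d\times d$ Toeplitz matrix of a continuous real symbol $\sigma$. For continuous $\psi$, we have $\frac1d\operatorname{tr}\psi(K)\to\frac1{2\pi}\int_{-\pi}^\pi\psi(\sigma)$ as $d\to\infty$.

## B Proofs

### B.1 Proof of Theorem 1

Let $\xi^{(i)}\in\mathbb R^N$ collect the $i$-th coordinates of the examples, and let $\Pi$ project onto $\mathbf 1^\perp$. Equation (1) gives
$$\Sigma_{ij}=\frac{\langle\Pi\xi^{(i)},\Pi\xi^{(j)}\rangle}{kNm_{ij}},\qquad m_{ij}=a_i+a_j-\gamma a_ia_j=\Big(1-\frac{\gamma a_i}2\Big)\Big(1-\frac{\gamma a_j}2\Big)(x_i+x_j).$$
The vectors $\Pi\xi^{(i)}$ are independent isotropic Gaussians in an $r$-dimensional space. So the correlation matrix of $\Sigma$ has the law of $\Gamma$, and $\Sigma_{ii}$ has the law of $s_i\chi_r^2/r$, where $s_i=rc_i/(kNm_{ii})$. Therefore
$$\mathbb E\log\det\Sigma=\sum_i\log s_i-d\varepsilon_r-\Delta . \tag{6}$$
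This is finite by Lemma 1 below. The unconditional variance of $\theta_i$ is
$$\bar s_i=s_i+\frac{c_i}{Na_i^2}=s_i\Big(1+\frac{2k}{rx_i}\Big).$$

*Upper bound.* For $P=\mathcal N(0,\operatorname{diag}\bar s_i)$, the Gaussian KL formula and (6) give
$$\mathbb E\,\mathrm{KL}(G_T\|P)=\Lambda(k)+\frac\Delta2+\frac{d\varepsilon_r}2 .$$

*Lower bounds.* In both cases we will represent $\theta_i=\langle W_i,\xi^{(i)}\rangle$, with $W=(W_i)$ independent of $T$ and $|W_i|^2\ge1/(Na_i^2)$. Given $W$, the coordinates $\theta_i$ are independent $\mathcal N(0,c_i|W_i|^2)$ variables. Thus $\theta$ has bounded density and finite variance, so its entropy is finite.

We may assume $\mathcal I<\infty$. Put $X_i=c_i|W_i|^2/\bar s_i$, which has mean one. Then
$$
\begin{aligned}
\mathcal I&=\operatorname{Ent}(\theta)-\operatorname{Ent}(\theta\mid T)\ \ge\ \operatorname{Ent}(\theta\mid W)-\tfrac12\mathbb E\log\det(2\pi e\Sigma)\\
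&=\Lambda(k)+\frac\Delta2+\frac12\sum_i\big(\varepsilon_r+\mathbb E\log X_i\big).
\end{aligned}\tag{7}
$$

For $G_T$, take $W_i=\mathbf 1/(Na_i)+W_i^\circ$, where the $W_i^\circ$ are centered and jointly Gaussian with $\mathbb E\,W_i^\circ W_j^{\circ\top}=\Pi/(kNm_{ij})$. This is a valid covariance because $K$ is positive definite, and it gives $\theta$ the conditional law $G_T$. Each $X_i$ is a convex combination of $1$ and a $\chi_r^2/r$ variable. Concavity of the logarithm gives $\mathbb E\log X_i\ge-\varepsilon_r$, as required.

For $Q_T$, unrolling the recursion gives $W_i=\sum_l\alpha_le_{n_l}$. Here $l$ runs over all past draws, the $n_l$ are independent uniform indices, and a draw of age $t$ has weight $\alpha_l=(1-\eta a_i)^t/k\ge0$. The weights sum to $1/a_i$, and
$$|W_i|^2=\sum_l\alpha_l^2+2\sum_{l<l'}\alpha_l\alpha_{l'}\mathbf 1\{n_l=n_{l'}\}.$$
This is at least $\sum\alpha_l^2$, and by Cauchy–Schwarz it is at least $(\sum\alpha_l)^2/N$. Its mean is at most the sum of these two bounds, so $X_i\ge1/2$.

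The indicators are pairwise independent. Hence $\operatorname{Var}|W_i|^2\le2(\sum\alpha_l^2)^2/N$, and so $\operatorname{Var}X_i\le2/N$. Since $\log X\ge(X-1)-(X-1)^2$ for $X\ge1/2$, we get $\mathbb E\log X_i\ge-2/N$. Substituting in (7) finishes the proof. □

### B.2 Proof of Theorem 2

Put $u_i=\log x_i$, $h=\min_i(u_{i+1}-u_i)$ and $U=\pi^2/(h(r-1))$. For $u>0$, let
$$g(u)=2\log\coth\frac u2=4\sum_{m\text{ odd}}\frac{e^{-mu}}m . \tag{8}$$
Then $g_{ij}:=-\log(1-K_{ij}^2)=g(|u_i-u_j|)$ for $i\ne j$. The function $g$ is decreasing and convex, with $g(u)\le2\log(1+2/u)$ and $\int_0^\infty g=\pi^2/2$. In particular,
$$\sum_{j\ne i}g_{ij}\le2\sum_{m\ge1}g(mh)\le\frac{\pi^2}h . \tag{9}$$
The next three lemmas do not use Assumption 2.

**Lemma 1.** *Identity (3) holds. Moreover:*

1. *$\Delta\le\mathcal E/r$.*
2. *$\mathbb E\operatorname{tr}\Gamma^{-1}\le de^U$.*
3. *If $r>d+1$, then $\Delta\le F/(r-d-1)$.*

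*Proof.* Let $\rho_{ij}=(x_j-x_i)/(x_j+x_i)$, so that $\rho_{ij}^2=1-K_{ij}^2$. Direct calculation gives
$$K_{i1}K_{1j}=K_{ij}(1-\rho_{1i}\rho_{1j}).$$
Consider a matrix $(K_{ij}\langle y_i,y_j\rangle)$ with $y_1\ne0$, and put $e=y_1/|y_1|$. The Schur complement of its first entry has entries
$$K_{ij}\big[\langle y_i,y_j\rangle-(1-\rho_{1i}\rho_{1j})\langle y_i,e\rangle\langle y_j,e\rangle\big]=K_{ij}\langle\Theta_{1i}y_i,\Theta_{1j}y_j\rangle,$$
where $\Theta_{1j}=I-(1-\rho_{1j})ee^\top$. This is an invertible contraction with determinant $\rho_{1j}$. The complement has the original form, so iteration gives
$$\det\Gamma=\prod_j|M_jb_j|^2,\qquad M_j=\Theta_{j-1,j}\cdots\Theta_{1j},\qquad \det M_j=\prod_{i<j}\rho_{ij}.$$
The matrix $M_j$ depends only on $b_1,\dots,b_{j-1}$, and its determinant is deterministic.

For an invertible $M$ and a uniform unit vector $b$, computing the volume of $\{y:|My|\le1\}$ in polar coordinates gives
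$$\mathbb E|Mb|^{-r}=|\det M|^{-1}.$$
Integrating over $b_d,\dots,b_1$ in turn proves (3). Its right side is $e^{\mathcal E/2}$, so Jensen's inequality gives part 1.

The factorization works in any order. With index $j$ last, $(\Gamma^{-1})_{jj}$ is the reciprocal of the last pivot. Since $r\ge2$, Jensen's inequality and (9) give
$$\mathbb E(\Gamma^{-1})_{jj}\le\prod_{i\ne j}|\rho_{ij}|^{-2/r}\le e^U,$$
which is part 2.

For part 3, let $D=I-M_j^\top M_j$. Multiplying a partial product $M$ by $\Theta_{ij}$ decreases $M^\top M$ by $K_{ij}^2M^\top ee^\top M$, where $e$ is the unit vector of step $i$. Hence $0\preceq D\preceq I$, $\operatorname{rank}D\le d-1$ and $\operatorname{tr}D\le\sum_{i:i<j}K_{ij}^2$.

Write $b_j=\zeta/|\zeta|$ with $\zeta$ standard Gaussian, and let $\zeta_0$ be the projection of $\zeta$ onto $\ker D$. Then
$$-\log|M_jb_j|^2\le\frac{\zeta^\top D\zeta}{|\zeta|^2-\zeta^\top D\zeta}\le\frac{\zeta^\top D\zeta}{|\zeta_0|^2}.$$
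Given $D$, the last numerator and denominator are independent. Since $\mathbb E[1/\chi_m^2]=1/(m-2)$, the conditional expectation is at most $\operatorname{tr}D/(r-d-1)$. Summing over $j$ proves part 3. □

**Lemma 2.** *The maximum in (2) is attained at a point with $1\le w_i\le2e^U$. Moreover,*
$$\Psi\ge\frac Fr,\qquad \Psi\ge\frac{\mathcal E}r-d\Big(2+3\log\Big(1+\frac2{rh}\Big)\Big).$$

*Proof.* For $p\in(0,1)$, let $\Psi(p)$ be (2) with $1/p$ in place of $r$. Taking $w=\mathbf 1$ and using $\operatorname{tr}K=d$ shows $\Psi(p)\ge0$. With $\lambda_i=\log(pw_i)$, expansion (5) gives
$$p\Psi(p)=dp-dp\log p+\sup_\lambda\Big[p\sum_i\lambda_i-\log\sum_J\det K[J]\,e^{\sum_{i\in J}\lambda_i}\Big]. \tag{10}$$
The bracket is concave in $\lambda$. Keeping only the term $J=\{i:\lambda_i>0\}$ shows that it tends to $-\infty$ as $|\lambda|\to\infty$. So a maximizer $w$ exists.

*Bounds on the weights.* Draw a random set $J$ with probabilities proportional to the terms of (5). Put $L=pD_w^{1/2}KD_w^{1/2}$ and $B=(I+L)^{-1}L$. For $z\in[0,1]^d$, expansion (5) gives
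$$\mathbb E\prod_{j\in J}(1-z_j)=\det(I-BD_z)\le\exp\Big(-\sum_jz_jB_{jj}\Big).$$
In particular $\Pr(j\in J)=B_{jj}$, and first-order optimality says that this equals $p$.

By Cauchy's formula, adding $i$ to a set $J$ not containing it multiplies its weight by $pw_i\prod_{j\in J}(1-K_{ij}^2)$. This product vanishes when $i\in J$, because $K_{ii}=1$. Thus $\Pr(i\in J)=p$ becomes
$$\frac1{w_i}=\mathbb E\prod_{j\in J}(1-K_{ij}^2).$$
The preceding inequality bounds this from above. For a lower bound, condition on $i\notin J$, apply Jensen's inequality, and use $\Pr(j\in J\mid i\notin J)\le p/(1-p)$. We obtain
$$\exp\Big(p\sum_jK_{ij}^2\Big)\le w_i\le\frac1{1-p}\exp\Big(\frac p{1-p}\sum_{j\ne i}g_{ij}\Big). \tag{11}$$
At $p=1/r$, this and (9) give the stated range.

*First lower bound.* The supremum in (10) is convex in $p$, with subgradient $\sum_i\lambda_i$. So $p\Psi(p)$ is locally Lipschitz, and by (11),
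$$(p\Psi(p))'=\sum_i\log w_i\ge2pF$$
almost everywhere. Integrate from $p_0$ to $1/r$, use $\Psi(p_0)\ge0$, and let $p_0\downarrow0$. This gives $\Psi\ge F/r$.

*Second lower bound.* Let $\tilde g_{ij}=g(|u_i-u_j|+rh)$ for all $i,j$. This matrix is positive semidefinite by (8), since each $e^{-m|u|}$ is a positive definite kernel. Put $V=\mathbf 1^\top\tilde g\mathbf 1$, and choose
$$\log w_i=\frac{(\tilde g\mathbf 1)_i}r-\frac{g(rh)}2 .$$
Expanding $(\mathbf 1_J-\mathbf 1/r)^\top\tilde g\,(\mathbf 1_J-\mathbf 1/r)\ge0$ gives, for every $J$,
$$-\log\det K[J]\ge\sum_{i<j\in J}\tilde g_{ij}\ge\sum_{i\in J}\log w_i-\frac V{2r^2}.$$
By (5), $\det(I+KD_w/r)\le e^{V/(2r^2)}(1+1/r)^d$. Consequently,
$$\Psi\ge\frac V{2r}-\frac{d\,g(rh)}2\ge\frac1r\sum_{i<j}\tilde g_{ij}-\frac{d\,g(rh)}2 .$$
Let $\ell=\log(1+2/(rh))$, so that $g(rh)\le2\ell$. By convexity, $g(u)-g(u+rh)$ is decreasing in $u$. Since $|u_i-u_j|\ge h|i-j|$, telescoping gives
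$$\sum_{i<j}(g_{ij}-\tilde g_{ij})\le d\sum_{m=1}^rg(mh)\le2d\sum_{m=1}^r\Big(\log\frac rm+\ell\Big)\le2dr(1+\ell).$$
The last two displays prove the bound. □

**Lemma 3.** *We have*
$$-\min\Big\{d,\ \frac{2de^{2U}}r\Big\}\ \le\ \Delta-\Psi\ \le\ \frac{3de^U}{r^{1/4}} .$$

*Proof.* Choose unit vectors $z_i\in\mathbb R^d$ with Gram matrix $K$. Let $E_i=I_r\otimes z_i$, an isometry from $\mathbb R^r$ into $\mathbb R^{rd}$. The unit vectors $v_i=E_ib_i$ have Gram matrix $\Gamma$. Put $R_i=\mathbb E\,v_iv_i^\top=E_iE_i^\top/r$. Then $\operatorname{tr}R_i=1$, $\|R_i\|=1/r$, and
$$\log\det\Big(I+\sum_iw_iR_i\Big)=r\log\det(I+KD_w/r).$$
We have $\det\Gamma\prod_iw_i\le\det(I+\sum_iw_iv_iv_i^\top)$. Concavity of $\log\det$ therefore gives $\Delta\ge\Psi-d$.

*Replacement.* Fix $t\ge1$ and positive weights $w$. Define
$$Z_j=I+\sum_{i<j}w_iR_i+t\sum_{i>j}v_iv_i^\top,\qquad H_j=E_j^\top Z_j^{-1}E_j,$$
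and put $q_j=b_j^\top H_jb_j$ and $y_j=\operatorname{tr}H_j/r$. Here $0\preceq H_j\preceq I$, and $H_j$ is independent of $b_j$. The common mean $\bar y_j$ of $q_j$ and $y_j$ depends on the weights only through $w_1,\dots,w_{j-1}$.

Replace $tv_jv_j^\top$ by $w_jR_j$ for $j=1,\dots,d$. The matrix determinant lemma gives
$$\log\det(\Gamma+I/t)=r\log\det(I+KD_w/r)+\sum_j\Big[\log\Big(\frac1t+q_j\Big)-\log\det\Big(I+\frac{w_j}rH_j\Big)\Big]. \tag{12}$$
From $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$, we also have
$$w_jy_j-\frac{w_j^2}{2r}\le\log\det\Big(I+\frac{w_j}rH_j\Big)\le w_jy_j . \tag{13}$$

*Lower bound on $\Delta$.* In (12), use (13) and $\log x\le w_jx-1-\log w_j$. Taking expectations gives
$$-\Delta\le-\varphi(w)+\sum_j\Big(\frac{w_j}t+\frac{w_j^2}{2r}\Big).$$
Take the maximizer from Lemma 2 and let $t\to\infty$. This gives $\Delta\ge\Psi-2de^{2U}/r$.

*Variance estimate.* Fix $j$ and write $Z=Z_j$. For $i>j$, let
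$$\delta_i=\operatorname{tr}\big(R_j\,[(Z-tv_iv_i^\top)^{-1}-Z^{-1}]\big).$$
The bracket is positive semidefinite, with rank one and norm at most one. So $0\le\delta_i\le1/r$. By the Sherman–Morrison formula, the bracket equals
$$\big(1+tv_i^\top(Z-tv_iv_i^\top)^{-1}v_i\big)\,tZ^{-1}v_iv_i^\top Z^{-1}.$$
The scalar factor is at most $1+t$, and $t\sum_{i>j}v_iv_i^\top\preceq Z$. Hence
$$\sum_{i>j}\delta_i\le(1+t)\operatorname{tr}(R_jZ^{-1})\le1+t .$$
The Efron–Stein inequality gives $\operatorname{Var}y_j\le\sum_i\mathbb E\delta_i^2\le(1+t)/r$. The fourth moments of a uniform unit vector give
$$\operatorname{Var}(q_j\mid H_j)\le\frac{2\operatorname{tr}H_j^2}{r(r+2)}\le\frac2r .$$
Thus $\operatorname{Var}q_j\le4t/r$. The second derivative of $q\mapsto\log(1/t+q)$ is at least $-t^2$ on $[0,\infty)$, so
$$\mathbb E\log(1/t+q_j)\ge\log(1/t+\bar y_j)-2t^3/r . \tag{14}$$

*Upper bound on $\Delta$.* Choose the deterministic weights recursively by $w_j=1/(1/t+\bar y_j)$. Then $w_j\bar y_j\le1$, and (12)–(14) give
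$$\mathbb E\log\det(\Gamma+I/t)\ge-\varphi(w)-\frac{2dt^3}r\ge-\Psi-\frac{2dt^3}r .$$
On the other hand, $\log\det(\Gamma+I/t)\le\log\det\Gamma+\operatorname{tr}\Gamma^{-1}/t$. Part 2 of Lemma 1 now yields
$$\Delta\le\Psi+\frac{de^U}t+\frac{2dt^3}r .$$
Take $t=r^{1/4}$. □

*Proof of Theorem 2.* The two finite-sample bounds are in Lemmas 1 and 2. The quotient $x_i/a_i$ is nondecreasing in $i$ and lies in $[1,2]$. Assumption 2 therefore gives
$$h\ge h_0/d,\qquad K_{ij}^2\ge x_1/x_d\ge1/(2\kappa).$$
Together with (9) and $F\le\mathcal E$, this shows that $F$ and $\mathcal E$ are $\Theta(d^2)$ and that $U=O(d/r)$. In particular, $\Psi$ is at least a constant times $d^2/r$. All constants depend only on $h_0$ and $\kappa$.

By passing to subsequences, it suffices to treat three cases.

- If $d/r\to0$, the lemmas give $F/r\le\Psi\le\Delta+O(d/r)$ and $\Delta\le F/(r-d-1)$. Hence $\Delta\sim\Psi\sim F/r$.
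- If $d/r$ has a finite positive limit, then $U$ is bounded. Lemma 3 gives $|\Delta-\Psi|=o(d)=o(\Psi)$.
- If $d/r\to\infty$, the lemmas give $\Psi-d\le\Delta\le\mathcal E/r\le\Psi+O(d\log(d/r))$. Both errors are $o(d^2/r)$, so $\Delta\sim\Psi\sim\mathcal E/r$.

The order $\Theta(d^2/N)$ follows from the two finite-sample bounds. □

### B.3 Proof of Theorem 3

Here $h=1/(\nu r)$, so $U\le2\pi^2\nu$. Lemma 3 gives $|\Delta-\Psi|/d=O_\nu(r^{-1/4})$ uniformly in $d$. It remains to evaluate $\Psi/d$.

*The limit in $d$.* The matrix $K_{ij}=\operatorname{sech}(h(i-j)/2)$ is Toeplitz. By Poisson summation, its symbol is
$$\sigma(\alpha)=\frac{2\pi}h\sum_{l\in\mathbb Z}\operatorname{sech}\frac{\pi(\alpha+2\pi l)}h>0 .$$
For a constant weight $w$, Szegő's theorem gives
$$\frac{\varphi(w\mathbf 1)}d\to f_r(w):=1+\log w-\frac r{2\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{w\sigma}r\Big).$$
The maximizer $w_0$ of $f_r$ solves $\frac1{2\pi}\int_{-\pi}^\pi\frac{w_0\sigma}{r+w_0\sigma}=\frac1r$.

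We show that constant weights are asymptotically optimal. Let $p_i=1-[(I+w_0K/r)^{-1}]_{ii}$. For a positive invertible operator $X$,
$$(X^{-1})_{ii}=\sup_z\,(2z_i-z^\top Xz),$$
so restricting $X$ to a subset of coordinates cannot increase this quantity. Comparison with the doubly infinite Toeplitz operator gives $p_i\ge1/r$. Szegő's theorem gives $\frac1d\sum_ip_i\to1/r$.

The gradient of $\varphi$ in logarithmic coordinates at $w_0\mathbf 1$ is $(1-rp_i)_i$, and it therefore has $\ell^1$ norm $o(d)$. By Lemma 2, a maximizer lies in a box whose bounds do not depend on $d$. Concavity gives $\Psi\le\varphi(w_0\mathbf 1)+o(d)$. Hence $\Psi/d\to\max f_r$.

*The limit in $r$.* Put $y=2\pi\nu w$ and
$$\Phi(y)=\int_{\mathbb R}\log(1+y\operatorname{sech}\pi\omega)\,d\omega .$$
Substitute $\alpha=h\omega$ in $f_r$. The terms with $l\ne0$ and the missing tails each change the $\omega$-integral by at most $y\int_{|\omega|>\pi/h}\operatorname{sech}\pi\omega\,d\omega$. So, locally uniformly,
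$$f_r(w)\to1+\log\frac y{2\pi\nu}-\frac{\Phi(y)}{2\pi\nu}. \tag{15}$$
Write $y=\cosh s$, with $s$ imaginary when $y<1$. An elementary integral gives
$$\Phi'(y)=\int_{\mathbb R}\frac{d\omega}{y+\cosh\pi\omega}=\frac{2s}{\pi\sinh s}.$$
Since $\Phi(0)=0$ and $y=0$ corresponds to $s=\mathrm i\pi/2$, we get $\Phi(y)=(s^2+\pi^2/4)/\pi$.

The function $y\Phi'(y)$ increases strictly from $0$ to $\infty$. Thus the limit in (15) has a unique maximizer, determined by $y\Phi'(y)=2\pi\nu$, that is, $s\coth s=\pi^2\nu$. All these functions are concave in $\log w$, so their maxima converge. Substituting the maximizer into (15) gives $f(\nu)$. □

### B.4 Proof of Corollary 1

By Theorem 2, $\Delta\sim\Psi$ and $d/N=o(\Psi)$. Theorem 1 then gives the first two statements. Since $a_1\le x_i\le2\kappa a_1$,
$$\Lambda(k)=\Theta\Big(d\log\Big(1+\frac k{Na_1}\Big)\Big).$$
As $\Psi=\Theta(d^2/N)$, the condition $\Lambda(k)=o(\Psi)$ is equivalent to (4). □
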